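# Level statistics of random graphs with discrete scale invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Scale Model is a random graph whose law keeps its form when nodes are merged. Its leading adjacency eigenvalues have been predicted to follow a logarithmic spiral until they are lost in the noise of the edges. We determine what happens where the spiral and the noise meet. We consider Pareto($\alpha$) fitness with $0<\alpha<1$, the sparse scaling of the model on $n$ nodes, and spectral windows $[E,2E]$ with $n^{9/20}\le E\ll\sqrt n$. With high probability, all but a vanishing fraction of the eigenvalues in such a window are given by one explicit scalar equation, with an error much smaller than their mean spacing. For independently sampled fitness, this identifies the local eigenvalue statistics at all but a vanishing fraction of the energies in the window. They cross over from an equally spaced sequence to the Šeba process on the scale $\sqrt{n/\log n}$. Below that scale they still depend periodically on the phase of the spiral, approaching Poisson statistics at one phase and showing level repulsion at all others. The proof solves the scattering of log-periodic waves by hubs in terms of Faddeev's quantum dilogarithm.

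## Introduction

In a fitness model each node carries a positive number, and two nodes are joined with a probability that depends on their two numbers [1]. The Multi-Scale Model (MSM) is a fitness model selected by network renormalization [2–4]. Its connection probability keeps the same form when nodes are merged and their fitnesses are added. Asking the same of the fitness distribution forces a power-law tail with infinite mean. The resulting graphs are sparse, yet contain hubs adjacent to a positive fraction of all nodes. In this regime even macroscopic quantities can fail to self-average [5].

Catanzaro, Hazra and Garlaschelli [6] studied the spectrum of the MSM by asymptotic calculation and simulation. They found that the leading eigenvalues of the expected adjacency matrix are of order $\sqrt n$, lie where a logarithmic spiral crosses the real axis, and have log-periodic eigenvectors. They also observed that the edge noise has a norm of the same order. They proposed that the structural eigenvalues enter a random bulk after $O(\log n)$ outliers, and left the spectrum beyond that point open.

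Existing theory does not describe this region. The Baik–Ben Arous–Péché transition [7] and its extensions to growing rank [8] concern noise with a continuous spectrum and a sharp edge. In scale-free graphs, a hub of degree $d$ produces eigenvalues near $\pm\sqrt d$ [9,10], but precise results such as [11] assume moment bounds on the weights that exclude large cliques. In the MSM, the log-periodic waves and the hubs occupy the same part of the spectrum and are strongly coupled.

We solve this coupled problem for eigenvalues between $n^{9/20}$ and $o(\sqrt n)$. A wave of given energy travels along the logarithmic fitness axis until it reaches the hubs that resonate with it, and is reflected there with a computable phase. The resulting quantization rule locates almost every eigenvalue of the realized graph in this range to better than one level spacing.

The rule also gives the exact form of the transition from structure to noise. One of its endpoints is the Šeba process, known from point scatterers in billiards [12,13] and from a random Schrödinger operator on the complete graph [14]. To our knowledge, neither the rule nor local eigenvalue statistics have been obtained before for this model.

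## Results

### Model definition and matrix decomposition

Fix $0<\alpha<1$. Given fitnesses $x_1,\dots,x_n\ge1$, distinct nodes are joined independently with probability $p_{ij}=1-\exp(-n^{-1/\alpha}x_ix_j)$. As in [6], we consider two assignments:

- *Sampled fitness:* the $x_i$ are independent, with $\mathbb P(x_i>x)=x^{-\alpha}$.
- *Deterministic fitness:* $x_i=(n/i)^{1/\alpha}$.

We call $r_i=nx_i^{-\alpha}$ the rank variable of node $i$. The $r_i$ are independent and uniform on $(0,n)$ in the first case, and $r_i=i$ in the second. In these variables,
$$p_{ij}=W(r_ir_j/n),\qquad W(t)=1-\exp(-t^{-1/\alpha}).\tag{1}$$

The adjacency matrix is $\mathbf A=\mathbf P+\mathbf H$, where $\mathbf P$ is its expectation given the fitnesses and $\mathbf H$ is the noise. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$. Throughout, $E=E_n$ is a deterministic sequence with
$$n^{9/20}\le E=o(\sqrt n),\qquad\text{and we set}\quad N=\frac n{E^2}+\log n.\tag{2}$$
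We write $o_{\mathbb P}$ and $O_{\mathbb P}$ for estimates in probability as $n\to\infty$.

### Waves and hubs

Two quantities are attached to an energy $\lambda$. The first is a frequency. The Gamma function that generates the spiral of [6] is
$$\hat h(\xi)=-\alpha\,\Gamma\!\left(-\tfrac\alpha2-\mathrm i\alpha\xi\right)=|\hat h(\xi)|\,e^{\mathrm i\vartheta(\xi)},\tag{3}$$
where $\vartheta$ is continuous and $\vartheta(0)=0$. The modulus decreases strictly to zero on $[0,\infty)$. We define $\xi(\lambda)>0$ by $\sqrt n\,|\hat h(\xi(\lambda))|=\lambda$.

The second is a rank. Let $V=W(1-W)$. The total variance of the row of $\mathbf H$ belonging to a node of rank $r$ is close to
$$d(r)=\frac nr\int_0^rV(t)\,dt,\qquad\text{where}\quad c_\alpha:=\int_0^\infty V(t)\,dt=(2^\alpha-1)\Gamma(1-\alpha).\tag{4}$$
Such a node resonates at energy $\sqrt{d(r)}$. We let $R(\lambda)$ be the largest solution of $d(R)=\lambda^2$. Then $R(\lambda)\sim c_\alpha n/\lambda^2$ when $\lambda=o(\sqrt n)$.

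**Theorem 1 (number of eigenvalues).** *For either fitness assignment and $E$ as in (2),*
$$\#\{k:\lambda_k>E\}=\frac{\log n}{2\pi}\,\xi(E)+R(E)+o_{\mathbb P}(N).$$

The first term counts waves and the second counts hubs. Thus $[E,2E]$ contains of order $N$ eigenvalues, with mean spacing of order $E/N$. Their mean density, and the share of it due to hubs, are
$$\rho(\lambda)=\frac1\lambda\left(\frac{2c_\alpha n}{\lambda^2}+\frac{\log n}{\pi^2\alpha}\right),\qquad \kappa(\lambda)=\frac1{1+(\lambda/\lambda_c)^2},\qquad \lambda_c=\pi\sqrt{\frac{2\alpha c_\alpha n}{\log n}}.\tag{5}$$
Waves dominate down to $\lambda_c$. Asymptotically, $\log n\,\log\log n/(2\pi^2\alpha)$ eigenvalues lie above it.

### Quantization rule

The phase of the wave is
$$\Theta(\lambda)=\frac12\left[\xi(\lambda)\log\frac n{R(\lambda)^2}+\vartheta(\xi(\lambda))\right]+\frac\pi{12}\left(\frac\alpha2+\frac2\alpha\right)-\frac\pi4.\tag{6}$$
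The phase of the hubs is
$$\mathcal A(R)=\arctan\frac{S(R)}\pi+\pi\,\#\{j:r_j<R\},\qquad S(R)=\sum_{j=1}^n\frac1{r_j-R}-\log\frac{n-R}R.\tag{7}$$
The function $\mathcal A$ extends continuously to the points $R=r_j$ and is strictly increasing. We call $\lambda$ a *root* if
$$\Theta(\lambda)+\mathcal A(R(\lambda))\in\pi\mathbb Z.\tag{8}$$
Away from the poles, this says $S(R(\lambda))+\pi\tan\Theta(\lambda)=0$. The roots depend on the fitnesses and not on the edges.

**Theorem 2 (individual eigenvalues).** *Take either fitness assignment and $E$ as in (2). There is a sequence $\delta_n\to0$ such that the following holds with probability tending to one. After discarding at most $\delta_nN$ eigenvalues and at most $\delta_nN$ roots, the eigenvalues of $\mathbf A$ in $[E,2E]$, counted with multiplicity, can be matched one-to-one with the roots in $[E,2E]$, so that matched points differ by at most $\delta_nE/N$.*

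In our notation, the rule proposed in [6] for the positive eigenvalues of $\mathbf P$ is $\frac12[\xi\log n+\vartheta(\xi)]\in\pi\mathbb Z$. The noise changes it in three ways. It shortens the interval available to the wave from $\log n$ to $\log(n/R^2)$, it adds a constant phase, and it adds the phase of the hubs.

For deterministic fitness, $\mathcal A(R)=\pi R-\pi/2+O(1/R)$. Theorem 2 then holds with (8) replaced by
$$R(\lambda)+\Theta(\lambda)/\pi\in\mathbb Z+\tfrac12.\tag{9}$$
In this case waves and hubs merge into a single sequence that is locally equally spaced.

### Level statistics

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R$, and put
$$S_\Pi(t)=\lim_{T\to\infty}\sum_{a\in\Pi,\ |a|\le T}\frac1{a-t}.$$
The limit exists almost surely [15, Section 4.2]. Let $\mathcal A_\Pi$ be a continuous increasing determination of $\arctan(S_\Pi/\pi)$. For $\kappa\in[0,1]$ and $\theta\in\mathbb R/\pi\mathbb Z$, define the point process
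$$\Xi_{\kappa,\theta}=\{t\in\mathbb R:\ \mathcal A_\Pi(\kappa t)+\theta+\pi(1-\kappa)t\in\pi\mathbb Z\}.\tag{10}$$

**Theorem 3 (local statistics).** *Take sampled fitness and $E$ as in (2). For every continuous $f\ge0$ with compact support,*
$$\frac1E\int_E^{2E}\left|\,\mathbb E\exp\Big(-\sum_kf\big(\rho(\lambda)(\lambda-\lambda_k)\big)\Big)-\mathbb E\exp\Big(-\sum_{t\in\Xi_{\kappa(\lambda),\Theta(\lambda)}}f(t)\Big)\right|d\lambda\longrightarrow0.$$

**Proposition 4 (the limiting processes).** *The law of $\Xi_{\kappa,\theta}$ is continuous in $(\kappa,\theta)$, and:*

1. *The number of points in $[0,T]$ has variance $\kappa T+O(\sqrt T)$ as $T\to\infty$.*
2. *$\Xi_{0,\theta}$ is a random translate of $\mathbb Z$, and $\Xi_{1,\pi/2}=\Pi$.*
3. *For $\theta\ne\pi/2$, $\Xi_{1,\theta}$ is the Šeba process $\{t:S_\Pi(t)=-\pi\tan\theta\}$. Its levels repel: the probability of two or more points in $[0,\delta]$ is $o(\delta^2)$ as $\delta\to0$.*

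There are therefore three regimes within (2). For $\lambda\gg\lambda_c$ the levels are equally spaced. For $\lambda\asymp\lambda_c$ they follow the intermediate processes (10). For $\lambda\ll\lambda_c$ they follow a Šeba process whose parameter is set by the phase of the spiral.

In the last regime the statistics are asymptotically periodic in $\log\lambda$, with period $\pi^2\alpha/\log(n/R^4)$; see (S4). Each period contains a diverging number of eigenvalues.

The three theorems also hold for $-\mathbf A$, with $\Theta$ replaced by $\Theta+\pi/2$.

## Discussion

In the range (2), the transition from structure to noise in the MSM is a crossover. By Theorem 1, no macroscopic part of the spectrum lives on the scale $\sqrt n$, and the noise contributes only about $c_\alpha n/\lambda^2$ levels above $\lambda$. The structural levels meet these on the smaller scale $\sqrt{n/\log n}$, where the number variance per unit length rises from zero to one.

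The spiral remains visible after the crossover, because it determines how neighbouring eigenvalues repel one another. This is a signature of discrete scale invariance that the leading-order eigenvalue density does not show. The two fitness assignments have the same leading-order density, but different level statistics at and below $\lambda_c$.

Our results leave out the $O(\log n)$ eigenvalues of order $\sqrt n$, where the frequency stays bounded and our scattering calculation does not apply. They allow a vanishing fraction of exceptional eigenvalues, and we have not optimized the exponent $9/20$.

## Methods

All proofs are in the Supplementary Information. We first count the eigenvalues by separating waves from hubs. We then solve the continuum scattering problem and build an approximate eigenvector at each root.

The residuals of these vectors are too large for the usual norm estimate to locate an eigenvalue within one spacing. Up to negligible terms, however, they all lie in the image of a small ball under a single Hilbert–Schmidt operator. Averaging over the energy then shows that almost every root is close to an eigenvalue, and the count shows that almost no other eigenvalues exist. The use of fractional moments of the resolvent in this step is borrowed from [16].

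Besides textbook inequalities and Stirling's formula, we use two known results.

**The quantum dilogarithm** [17], [18, Appendix A]. For $b>0$ and $Q=b+b^{-1}$, the function
$$\Phi_b(z)=\exp\int_{\mathbb R+\mathrm i0}\frac{e^{-2\mathrm izt}\,dt}{4t\sinh(bt)\sinh(t/b)},\qquad|\operatorname{Im}z|<Q/2,\tag{11}$$
extends meromorphically to $\mathbb C$ and satisfies
$$\Phi_b\big(z-\tfrac{\mathrm i}2b^{\pm1}\big)=\big(1+e^{2\pi b^{\pm1}z}\big)\Phi_b\big(z+\tfrac{\mathrm i}2b^{\pm1}\big),\qquad \Phi_b(z)\Phi_b(-z)=e^{\mathrm i\pi z^2+\mathrm i\pi(b^2+b^{-2})/12}.\tag{12}$$

**Kolmogorov's inequality.** Let $F(z)=\int(t-z)^{-1}\nu(dt)$, where $\nu$ is a complex measure of total variation $\|\nu\|$. For every interval $I$ and every $y\ne0$,
$$\int_I|F(x+\mathrm iy)|^{1/2}dx\le C\,(|I|\,\|\nu\|)^{1/2},\tag{13}$$
with $C$ absolute. This follows from the weak $(1,1)$ bound for the Hilbert transform [19].

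# Supplementary Information

## Notation and preliminary estimates

Put $L=\log n$, $\beta=\pi\alpha$ and $R_0=R(E)$. By (2), $R_0\to\infty$, $R_0\le c_\alpha n^{1/10}$ and $N\asymp R_0+L$. For $\lambda\in[E/2,3E]$ we abbreviate
$$R=R(\lambda),\quad\xi=\xi(\lambda),\quad\vartheta=\vartheta(\xi),\quad\mu=\lambda/\sqrt n,\quad\ell=\log(n/R^2).$$
Then $R\asymp R_0$ and $\mu\asymp R^{-1/2}$. Constants depend only on $\alpha$, and all estimates are uniform in $\lambda$. We write $X\prec Y$ for $|X|\le C(\log R)^CY$.

We use the coordinates
$$u=\log(r/\sqrt n),\qquad s=u+\ell/2=\log(r/R),$$
and view a function of one coordinate as a function of the others. Primes denote derivatives in $u$ or $s$. Functions act as distributions through $du$.

Let $h(u)=e^{u/2}W(e^u)$. This function and all its derivatives are $O(e^{-|u|/2})$. Define the matrix $\mathbf K$, diagonal included, by
$$K_{ij}=W(r_ir_j/n)=\sqrt{n/(r_ir_j)}\;h(u_i+u_j).\tag{S1}$$
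Then $\|\mathbf K-\mathbf P\|\le1$. Let $(\mathcal Hf)(u)=\int h(u+v)f(v)\,dv$. The substitution $y=e^{-u/\alpha}$ gives $\int h(u)e^{\mathrm i\zeta u}du=\hat h(\zeta)$, so
$$\mathcal He^{\mathrm i\zeta u}=\hat h(\zeta)e^{-\mathrm i\zeta u}\qquad\text{for }\ \tfrac12-\tfrac1\alpha<\operatorname{Im}\zeta<\tfrac12.\tag{S2}$$

Stirling's formula gives
$$|\hat h(\zeta)|\le C(1+|\zeta|)^Ce^{-\beta|\operatorname{Re}\zeta|/2},\qquad\hat h(\zeta)\hat h(-\zeta)\sim2\pi\alpha^2(\alpha\zeta)^{-1-\alpha}e^{-\beta\zeta}.\tag{S3}$$
The first bound holds on closed substrips of the strip in (S2). The second holds as $\operatorname{Re}\zeta\to+\infty$ with $|\operatorname{Im}\zeta|\le\frac14$.

Using also the asymptotics of the digamma function, we get $\xi\sim\beta^{-1}\log R$, $\lambda\,d\xi/d\lambda\to-2/\beta$ and $d\vartheta/d\xi=O(\log\xi)$. Differentiating (4) and (6) then gives
$$-\lambda\frac{dR}{d\lambda}\sim2R,\qquad-\lambda\frac{d\Theta}{d\lambda}=\frac{L-4\log R}\beta+o(L)=\frac L\beta+o(N).\tag{S4}$$
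In particular, the left side of (8) decreases strictly in $\lambda$.

Let $D(r)=\#\{j:r_j\le r\}-r$ and $d_i=\sum_{j\ne i}p_{ij}(1-p_{ij})$. Let $\Omega$ be the event that:

- (a) $|D(r)|\le(r+\sqrt{R_0})^{0.51}$ for all $0\le r\le n$;
- (b) every $r_i$ is at least $1/R_0$, and the points $r_i\le3R_0$ are $R_0^{-3/2}$-separated;
- (c) $|d_i-d(r_i)|\le\sqrt n\,L$ for all $i$;
- (d) $\sum_{i\ne j}p_{ij}\le nL^2$.

For sampled fitness, $\mathbb P(\Omega)\to1$. Property (a) follows from Bernstein's inequality at integer $r$ and monotonicity. Property (c) follows from Hoeffding's inequality, and (b) and (d) from first moments. For deterministic fitness, $\Omega$ holds for large $n$ by comparison of sums with integrals.

We work on $\Omega$ unless stated otherwise, and write $\mathbb E'$ for expectation over the edges. Since $D(0)=D(n)=0$, every $F\in C^1[0,n]$ satisfies
$$\sum_jF(r_j)-\int_0^nF\,dr=-\int_0^nD\,\partial_rF\,dr.\tag{S5}$$

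## Counting the eigenvalues

*Proof of Theorem 1.* Order the nodes so that $r_1<\dots<r_n$. Put $M=(R_0L)^3\le n^{0.31}$, omit integer parts, and let
$$O_1=\{i\le M\},\qquad I=\{M<i\le n/M\},\qquad O_2=\{i>n/M\}.$$
By (a), $r_i=i\,(1+O(i^{-0.49}))$ for $i\ge M$.

Call a symmetric operator *negligible* if it is the sum of one of rank $o(N)$ and one of norm $o(E)$. Replacing $E$ by $(1+o(1))E$ changes the asserted count by $o(N)$. By Weyl's inequalities, negligible operators may therefore be ignored.

**The matrix $\mathbf K$ outside $I\times I$.** Let $B=\{i:r_i\le M^3\}$. For $x\in[a,2a]$ and $y>0$,
$$e^{-xy}=e^{-2ay}\sum_{l\ge0}\frac{((2a-x)y)^l}{l!},$$
and the terms with $l\ge l_0$ sum to at most $2^{-l_0}$. By (b), the fitnesses in $B$ occupy $O(\log M)$ dyadic intervals. Take $l_0=\lceil3\log_2M\rceil$. Then every submatrix of $\mathbf K$ with rows in $B$ is within $\sqrt n/M$ in norm of a matrix of rank $O(\log^2M)=o(N)$.

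An entry outside $I\times I$ with neither index in $B$ has an index in $O_2$. Since $W(t)\le1/t$, the squares of these entries sum to at most
$$2n^2\sum_{i\in O_2}r_i^{-2}\sum_{j\notin B}r_j^{-2}\le Cn/M^2.$$
Hence $\mathbf K-\mathbf K_{II}$ is negligible.

**The block $\mathbf K_{II}$.** Its nonzero eigenvalues are those of the kernel $W(r_{\lceil x\rceil}r_{\lceil y\rceil}/n)$ on $L^2(M,n/M)$. Since $|t\,\partial_tW|\le W/\alpha$, this kernel differs from $W(xy/n)$ by $O(M^{-0.49}\sqrt{nL})=o(E)$ in Hilbert–Schmidt norm. In logarithmic coordinates, $W(xy/n)$ becomes $\sqrt n\,h(u+v)$ on $[-\ell_1/2,\ell_1/2]$, where $\ell_1=\log(n/M^2)$.

As in the classical theory of truncated convolutions [20], we replace $h$ by its periodization $\sum_jh(\cdot+j\ell_1)$. The terms with $|j|\ge2$ contribute norm $O(\sqrt n\,\ell_1e^{-\ell_1/2})=o(E)$.

The terms $j=\pm1$ are $\sqrt n$ times compressions of the two fixed kernels $h(\pm(x+y))$ on $L^2(0,\infty)$. These kernels extend to Schwartz functions on $\mathbb R^2$, so their singular values decay faster than any power. Each is within $O(1/R_0)$ of an operator of rank at most $\sqrt{R_0}$. Thus the periodization is a negligible change.

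The periodic operator has eigenvalues $\sqrt n\,\hat h(0)$ and $\pm\sqrt n\,|\hat h(2\pi j/\ell_1)|$ for $j\ge1$. The number above $E$ is
$$\frac{\ell_1\xi(E)}{2\pi}+O(1)=\frac{L\xi(E)}{2\pi}+o(N).$$

**The noise.** Let $\mathbf H_0$ retain only the entries of $\mathbf H$ between $O_1$ and $O_2$. The total variance $v_i$ of row $i$ of $\mathbf H-\mathbf H_0$ is at most $n/M$ for $i\le M$. For $i>M$ it is at most $M+Cn/i$. Therefore
$$\mathbb E'\operatorname{Tr}(\mathbf H-\mathbf H_0)^4\le2\sum_iv_i^2+\sum_iv_i\le Cn^2/M,$$
so $\|\mathbf H-\mathbf H_0\|=o_{\mathbb P}(E)$.

The positive eigenvalues of $\mathbf H_0$ are the nonzero singular values of $X=\mathbf H_{O_1O_2}$. Each entry of $XX^\top$ has variance at most $n$. By (c), its mean is a diagonal matrix with entries $d(r_i)+O(n/M+\sqrt nL)$. Hence
$$\|XX^\top-\operatorname{diag}(d(r_i))_{i\le M}\|=O_{\mathbb P}(M\sqrt n+n/M)=o_{\mathbb P}(E^2).$$
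By (4) and (a), $\mathbf H_0$ has $(1+o_{\mathbb P}(1))R_0$ eigenvalues above $E$. Finally, $\mathbf K_{II}$ and $\mathbf H_0$ act on orthogonal subspaces, so their counts add. ∎

## Reflection of the wave

The following heuristic motivates the construction. Eliminating the neighbours of the hubs replaces $\lambda$ by $\lambda-d(r)/\lambda\approx\lambda(1-e^{-s})$. By (S3), $\mu^{-2}\mathcal H^2$ acts on $e^{\mathrm i(\xi+q)s}$ approximately as multiplication by $e^{-\beta q}$. This is a shift of the envelope by $\mathrm i\beta$. The envelope should therefore solve
$$\Phi(s+\mathrm i\beta)=(1-e^{-s})\Phi(s).\tag{S6}$$

Put $b=\sqrt{\alpha/2}$ and
$$\Phi(s)=\Phi_b\Big(\frac{\mathrm iQ}2-\frac s{2\pi b}\Big).$$
By (12), $\Phi$ solves (S6). It is analytic for $0<\operatorname{Im}s<2\pi+\beta$ and has a simple pole at $0$. Writing $y=\operatorname{Im}s$, in every bounded horizontal strip we have
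$$|\Phi(s)-1|\le Ce^{-\operatorname{Re}s/2}\quad(\operatorname{Re}s\ge\tfrac12),\qquad|\Phi(s)|\le Ce^{(\frac12+\frac1\alpha-\frac y\beta)\operatorname{Re}s}\quad(\operatorname{Re}s\le-\tfrac12).\tag{S7}$$
To see this, move the contour in (11) to $\operatorname{Im}t=\pi b/2$. That gives the first bound on closed substrips of the strip of analyticity. The inversion formula in (12) gives the second, and (S6) extends both. Cauchy's estimate gives the same bounds for derivatives.

We also need the value $\Phi(\mathrm i\beta)=\Phi_b(z_0)$, where $z_0=\mathrm i(b^{-1}-b)/2$. Applying the two difference equations in (12) near the pole $\mathrm iQ/2$ gives $\Phi_b(z_0)/\Phi_b(-z_0)=b^2$. The inversion formula gives the product of these two values. Therefore
$$\Phi(\mathrm i\beta)=\pm b\exp\Big(\frac{\mathrm i\pi}4-\frac{\mathrm i\pi}{12}\Big(\frac\alpha2+\frac2\alpha\Big)\Big).\tag{S8}$$

Let $\mathsf e(u)=e^{\mathrm i(\xi u-\vartheta/2)}$, and define
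$$w=\operatorname{Re}\mathsf e,\qquad\phi=\operatorname{Re}[\mathsf e\,\Phi(s+\mathrm i\beta)],\qquad\psi=\operatorname{Re}[\mathsf e\,\Phi(s+\mathrm i0)],\qquad\Delta=\mu^{-1}\mathcal H\psi-w.$$
By (S2), $\mathcal Hw=\mu w$. Equations (S6), (S8) and (6) show that the distribution $\psi$ is
$$\psi=\phi\cdot\mathrm{p.v.}\frac r{r-R}+\sigma\,\delta_{s=0},\qquad\phi|_{r=R}=\pm b\cos\Theta,\qquad\sigma=\mp\pi b\sin\Theta.\tag{S9}$$

Fix $\gamma\in(\frac12,\frac1\alpha-\frac12)$, which is possible because $\alpha<1$.

**Lemma S1.** *We have*
$$\mu^{-1}\mathcal H(\psi+\Delta)=\phi+\Delta+\operatorname{Re}[\mathsf e\,Z],\qquad|Z|+|Z'|\le o(1)\,e^{-|s|/4}.\tag{S10}$$
*The following bounds also hold, for the functions and for their first two derivatives:*
$$\begin{aligned}&\phi\prec\min\{1,(r/R)^{1/2}\},&&\Delta\prec\min\{1,(rR/n)^{1/4}\},\\&\psi\prec(r/R)^{3/2}\quad(r\le R/2),&&\Delta+w\prec(n/(rR))^\gamma\quad(r\ge n/R),\\&\psi-w\prec(R/r)^{1/2}\quad(r\ge2R).\end{aligned}\tag{S11}$$

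*Proof.* The bounds on $\phi$ and $\psi$ follow from (S7) and $\xi\prec1$. For $0<y\le\pi$, define
$$\tilde\Phi(q)=\frac1{\mathrm iq}\int_{\mathbb R+\mathrm iy}\Phi'(s)e^{-\mathrm iqs}ds,\qquad-\Big(\frac12+\frac1\alpha-\frac y\beta\Big)<\operatorname{Im}q<\frac12.$$
This function does not depend on $y$. Its only pole is at $0$, with residue $1/\mathrm i$. On closed substrips,
$$|q\,\tilde\Phi(q)|\le C_ye^{y\operatorname{Re}q}.\tag{S12}$$
Fourier inversion gives $\Phi(s)=\frac1{2\pi}\int_{\operatorname{Im}q=-1/4}\tilde\Phi(q)e^{\mathrm iqs}dq$ for $0<\operatorname{Im}s<\pi$.

Apply (S2) under this integral and let $\operatorname{Im}s\downarrow0$. We obtain
$$\mu^{-1}\mathcal H\psi=\operatorname{Re}\Big[\bar{\mathsf e}\,Y\Big(\log\frac n{rR}\Big)\Big],\qquad Y(t)=\frac1{2\pi}\int_{\operatorname{Im}q=-1/4}\frac{\hat h(\xi+q)}{\hat h(\xi)}\tilde\Phi(q)e^{\mathrm iqt}dq.$$
By (S3), the ratio in the integrand is $\prec(1+|q|)^Ce^{-\beta\operatorname{Re}q/2}$ for $-\gamma\le\operatorname{Im}q\le\frac14$. Use (S12) with $y=\beta/4$ when $\operatorname{Re}q\ge0$, and with $y=\beta$ otherwise. The integrand then decays exponentially, which justifies the limit just taken.

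Moving the contour to $\operatorname{Im}q=-\gamma$ gives $Y(t)\prec e^{\gamma t}$. Moving it across the pole to $\operatorname{Im}q=\frac14$ gives $Y(t)-1\prec e^{-t/4}$. The same estimates hold for derivatives. This proves the bounds on $\Delta$.

Apply $\mathcal H$ once more, and put $F(q)=\mu^{-2}\hat h(\xi+q)\hat h(-\xi-q)$. Then
$$\mu^{-2}\mathcal H^2\psi=\phi+\operatorname{Re}[\mathsf e\,Z],\qquad Z(s)=\frac1{2\pi}\int_{\operatorname{Im}q=-1/4}\big(F(q)-e^{-\beta q}\big)\tilde\Phi(q)e^{\mathrm iqs}dq.$$
Together with $\mathcal Hw=\mu w$, this is the identity in (S10).

Since $F(0)=1$, the last integrand has no pole, and the contour may be placed on either line $\operatorname{Im}q=\pm\frac14$. On these lines, (S3) gives $F(q)\to e^{-\beta q}$ as $\xi\to\infty$. It also gives $|F(q)|\le C(1+|q|)^2e^{-\beta\operatorname{Re}q}$ uniformly in $\xi$. Use (S12) with $y=\beta/4$ when $\operatorname{Re}q\ge0$, and with $y=\pi>\beta$ otherwise. Dominated convergence gives the bound on $Z$ and $Z'$. ∎

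## Distribution of the roots

**Lemma S2.**

1. *On $\Omega$, the number of roots in $[E,2E]$ is $\int_E^{2E}\rho+o(N)$.*
2. *For sampled fitness, let $\lambda\in[E,2E]$ depend on $n$ in such a way that $\kappa(\lambda)\to\kappa$ and $\Theta(\lambda)\to\theta$ modulo $\pi$. The points $\rho(\lambda)(\lambda-\lambda')$, with $\lambda'$ a root, converge in law to $\Xi_{\kappa,\theta}$.*
3. *For either assignment, let $N_\delta$ count the roots in $[E,2E]$ that have another root within $2\delta E/N$. Then $\lim_{\delta\to0}\limsup_n\mathbb EN_\delta/N=0$.*

*Proof.* Up to $O(1)$, the number of roots in an interval equals the change of the left side of (8), divided by $\pi$. Part 1 follows from (7), (S4) and (a).

For part 2 we do not restrict to $\Omega$. Fix $T_0$ and take $T\ge2T_0$. For $|t|\le T_0$, write
$$S(R+t)=\sum_{|r_j-R|\le T}\frac1{r_j-R-t}+S_T(t).$$
The remainder $S_T(t)$ has mean $O(T_0/T)$ and variance $O(1/T)$. It is increasing in $t$. Its supremum norm on $[-T_0,T_0]$ therefore tends to zero in probability as $T\to\infty$, uniformly for large $n$. The same holds for the corresponding remainder of $S_\Pi$.

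The points $r_j-R$ in $[-T,T]$ converge to $\Pi\cap[-T,T]$ in total variation. Since $\arctan$ is Lipschitz, $\mathcal A(R+\cdot)$ converges in law to $\mathcal A_\Pi$, locally uniformly and up to an additive multiple of $\pi$. By (S4), locally uniformly in $t$,
$$R\Big(\lambda-\frac t{\rho(\lambda)}\Big)=R+\kappa t+o(1),\qquad\Theta\Big(\lambda-\frac t{\rho(\lambda)}\Big)=\Theta(\lambda)+\pi(1-\kappa)t+o(1).$$
Thus the phase in (8) converges to the phase in (10). Both are continuous and strictly increasing in $t$, so the points where they cross $\pi\mathbb Z$ converge. The limiting process has no multiple points.

For part 3 with sampled fitness, cover $[E,2E]$ by $O(N)$ intervals of length $E/N$. The number of roots in each is at most a constant plus the number of $r_j$ in an interval of bounded length. It therefore has a bounded second moment.

By part 2 and compactness of the parameter set, the probability that such an interval contains a root counted by $N_\delta$ tends to zero uniformly, as $n\to\infty$ and then $\delta\to0$. The Cauchy–Schwarz inequality gives the claim.

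For deterministic fitness, the reflection formula for the digamma function gives $S(R)=-\pi\cot\pi R+O(1/R)$. Hence $\mathcal A(R)=\pi R-\pi/2+O(1/R)$. By (S4), the roots are within $o(E/N)$ of the solutions of (9), whose gaps are of order $E/N$. ∎

## Approximate eigenvectors

**Lemma S3.** *There are a vector $g$ with $\|g\|\le C$, an operator $T$ from a Hilbert space to $\mathbb C^n$ with $\|T\|_{\rm HS}=O_{\mathbb P}(1)$, and a sequence $\epsilon_n\to0$ with the following property. For all but $o_{\mathbb P}(N)$ roots $\lambda\in[E,2E]$, there are vectors $\tilde\Psi$, $v$ and $t$ such that*
$$|\langle g,\tilde\Psi\rangle|\ge\tfrac15,\qquad(\mathbf A-\lambda)\tilde\Psi=E\,Tv+t,\qquad\|v\|\le\epsilon_n,\qquad\|t\|\le\epsilon_nE/N.\tag{S13}$$
*Neither $g$ nor $T$ depends on the root.*

*Proof.* For a function $f$, let $Jf$ be the vector with entries $r_i^{-1/2}f(u_i)$. For a vector $\Psi$, let $\nu_\Psi=\sum_jr_j^{-1/2}\Psi_j\delta_{u_j}$. By (S1),
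$$\mathbf K\Psi=\sqrt n\,J\mathcal H\nu_\Psi.$$

We use the weight $m(u)=(1+||u|-L/2|)^2$. It satisfies
$$\int\frac{du}m\le4,\qquad m\le(1+|\log r|)^2,\qquad m(u)\le m(u')(1+|u+u'|)^2.$$
For a function $f$ and a distribution $\mathcal E$, set
$$|f|_+=\sup m\,(|f|+|f'|),\qquad|\mathcal E|_l=\sup\{|\langle\mathcal E,f\rangle|:\ |f^{(j)}|\le m\text{ for }0\le j\le l\}.$$
The last property of $m$ and the decay of $h$ give
$$|\mathcal H\mathcal E|_+\le C|\mathcal E|_3\le C|\mathcal E|_2.\tag{S14}$$

**Step 1: sampling the wave.** Fix a root $\lambda$. Let $\chi$ be a smooth cutoff, with bounded derivatives in $u$, that equals $0$ for $r\le\sqrt R/2$ and $1$ for $r\ge\sqrt R$. Put
$$\Psi=J\Big[\chi\Big(\frac{r\phi}{r-R}+\Delta\Big)\Big].$$
If $R=r_j$ for some $j$, then $\phi(R)=0$ by (8) and (S9). In that case we give $\phi/(r-R)$ the value $\sigma+\partial_r\phi(R)$ at this node, and the identities below remain valid.

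By (4),
$$1-\frac{d(r)}{\lambda^2}=\frac{r-R}r\,(1-\eta(r)),\qquad\eta(r)=\frac{R\int_R^rV}{(r-R)\int_0^RV}.$$
Since $|V|+|t\,\partial_tV|\le Ct^{-1/\alpha}$, on the support of $\chi$ we have
$$|\eta|+|\eta'|\le CR^{-(1/\alpha-1)/2}\min\{1,R/r\}.$$

Let $\mathbf d=\operatorname{diag}(d(r_i))$. Equation (S10) gives
$$\Big(\mathbf K-\lambda+\frac{\mathbf d}\lambda\Big)\Psi=\lambda J\big[\operatorname{Re}(\mathsf eZ)+U+\mu^{-1}\mathcal H\mathcal E\big],\tag{S15}$$
where
$$\mathcal E=\nu_\Psi-\psi-\Delta,\qquad U=(1-\chi)(\phi+\Delta)+\chi\eta\phi+\chi\lambda^{-2}d\,\Delta.$$
By (S11),
$$|U|_+\prec R^{-1/4}+R^{-(1/\alpha-1)/2}+R^{7/8}n^{-1/4},$$
so $|U|_+\to0$.

**Step 2: the discretization error.** This is where the quantization rule is used. The part of $\mathcal E$ that contains the singularity is
$$\mathcal E_0=\sum_j\frac{(\chi\phi)(r_j)}{r_j-R}\,\delta_{u_j}-\chi\psi\,1_{r\le n}.$$
Take a test function with $|f|,|f'|,|f''|\le m$. Put $G=\chi\phi f$ and $G_1(r)=(G(r)-G(R))/(r-R)$. By (S9) and (7),
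$$\langle\mathcal E_0,f\rangle=\big(\phi(R)S(R)-\sigma\big)f(R)+\sum_jG_1(r_j)-\int_0^nG_1\,dr.$$
The first term vanishes, because $S\cos\Theta+\pi\sin\Theta=0$ at a root. If $R=r_j$, it is absent by the convention of Step 1.

Considering separately $r\le R/2$, $R/2\le r\le2R$ and $r\ge2R$, we find
$$\partial_rG_1\prec\frac{\log^2(r+R)}{(r+R)(r+\sqrt R)}.$$
By (S5) and (a), $\langle\mathcal E_0,f\rangle\prec R^{-0.49}$. If $f$ is supported in $r\ge R^2$, then so is $G_1$, and the bound improves to $R^{-0.98}$.

The difference $\mathcal E-\mathcal E_0$ has three parts, which we bound in the norm $|\cdot|_2$ using (S11).

- The discretization error of $\chi\Delta$ on $r\le n$ is $\prec(R/n)^{1/4}$, by (S5).
- The term $(1-\chi)(\psi+\Delta)$ is $\prec R^{-3/4}$.
- The term $(\psi+\Delta)1_{r>n}$ is $\prec R^{-\gamma}+(R/n)^{1/2}$.

Let $\mathcal E_1$ be $\mathcal E_0$ multiplied by a smooth cutoff that equals $1$ for $r\le R^2$ and $0$ for $r\ge2R^2$. We have shown that
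$$|\mathcal E_1|_2\prec R^{-0.49},\qquad|\mathcal E-\mathcal E_1|_2\prec R^{-3/4}+R^{-\gamma}.\tag{S16}$$

**Step 3: a correction.** The factor $\mu^{-1}\asymp R^{1/2}$ in (S15) is too large for the first bound in (S16). We therefore cancel most of $\mathcal E_1$.

Fix a smooth probability density $\varsigma$ supported in a sufficiently small neighbourhood of $0$. Put $\tau=R^{-1/20}$, and let $k$ be the convolution of $\mathcal E_1$ with $\tau^{-1}\varsigma(\cdot/\tau)$. Then $k$ is supported in $\sqrt{R_0}/10\le r\le3R^2$, and
$$|k|_+\prec\tau^{-4}R^{-0.49}=R^{-0.29},\qquad|\mathcal E_1-k|_3\le C\tau|\mathcal E_1|_2\prec R^{-0.54}.$$
Applying (S5) to $kf/r$ gives $|k-\nu_{Jk}|_3\prec R^{-0.29}(\sqrt R)^{-0.49}=R^{-0.535}$. By (S14) and (S16),
$$|\mu^{-1}\mathcal H(\mathcal E-\nu_{Jk})|_+\prec R^{-0.035}+R^{1/2-\gamma}.\tag{S17}$$
This tends to zero because $\gamma>\frac12$.

**Step 4: the edge noise.** Define
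$$\tilde\Psi=\Psi+\lambda^{-1}\mathbf H\Psi-Jk.$$
From (S15),
$$(\mathbf A-\lambda)\tilde\Psi=\lambda J\big[\operatorname{Re}(\mathsf eZ)+U+k+\mu^{-1}\mathcal H(\mathcal E-\nu_{Jk})\big]-\mathbf HJk+t,\tag{S18}$$
where
$$t=\lambda^{-1}(\mathbf H^2-\mathbf d)\Psi+\lambda^{-1}\mathbf P\mathbf H\Psi+(\mathbf P-\mathbf K)(\Psi-Jk).$$

We first check that $\|\Psi\|\le R^2L^C$. Let $r_{j_0}$ be the rank variable nearest to $R$. By (a) and (b),
$$\sum_{j\ne j_0}|r_j-R|^{-1}\le CR^{3/2}L.$$
If $r_{j_0}\ne R$, then $|S\cos\Theta|\le\pi$ implies $|\cos\Theta|/|r_{j_0}-R|\le CR^{3/2}L$ as well. The claim follows from (S9) and (S11). The case $r_{j_0}=R$ is immediate from the convention of Step 1.

The vector $\Psi$ is determined by the fitnesses. For fixed $i$, the products $H_{il}H_{lj}$ with $j\ne i$ are centred and uncorrelated. Using (c) and (d), we get
$$\mathbb E'\|(\mathbf H^2-\mathbf d)\Psi\|^2\le CnL^2\|\Psi\|^2,\qquad\mathbb E'\|\mathbf P\mathbf H\Psi\|^2\le\|\mathbf P\|_{\rm HS}^2\|\Psi\|^2\le nL^2\|\Psi\|^2.$$
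Consequently,
$$\frac NE\,(\mathbb E'\|t\|^2)^{1/2}\le\frac{R^4L^C}{\sqrt n}\le n^{-1/11}$$
for large $n$. There are $O(N)$ roots. By Markov's inequality, $\|t\|\le n^{-1/20}E/N$ for all but $o_{\mathbb P}(N)$ of them.

**Step 5: the operator $T$.** Let $\xi_0=\xi(E)$ and $u_*=\log(R_0/\sqrt n)$. Let $\mathbf 1_*$ be the projection onto the nodes with $r_i\ge\sqrt{R_0}/10$. On the Sobolev space $H^1(\mathbb R)$, define
$$T_1v=J(m^{-1/2}v),\qquad T_\pm v=J\big(e^{\pm\mathrm i\xi_0u-|u-u_*|/8}v\big),\qquad T_2=E^{-1}R_0^{-1/4}\,\mathbf H\mathbf 1_*T_1.$$
Let $T=(T_1,T_+,T_-,T_2)$ act on the direct sum of four copies of $H^1(\mathbb R)$.

Point evaluations are uniformly bounded on $H^1(\mathbb R)$. Hence
$$\|T_1\|_{\rm HS}^2+\|T_\pm\|_{\rm HS}^2\le C\sum_i\frac{m(u_i)^{-1}+e^{-|u_i-u_*|/4}}{r_i}.$$
The right side has bounded expectation for either assignment. Moreover, $\mathbb E'\mathbf H^2=\operatorname{diag}(d_i)$, and $d_i\le Cn/\sqrt{R_0}$ on the nodes selected by $\mathbf 1_*$. Thus $\mathbb E'\|T_2\|_{\rm HS}^2\le C\|T_1\|_{\rm HS}^2$, and $\|T\|_{\rm HS}=O_{\mathbb P}(1)$.

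We now express the terms of (S18) other than $t$ through $T$.

- The differences $\xi-\xi_0$ and $s-(u-u_*)$ are bounded. By (S10), $J\operatorname{Re}(\mathsf eZ)=T_+v_++T_-v_-$ with $\|v_\pm\|\to0$.
- We have $\|m^{1/2}f\|_{H^1}\le C|f|_+$. By Steps 1 and 3, the other terms in the bracket give $T_1v_1$ with $\|v_1\|\to0$.
- Finally, $\mathbf HJk=E\,T_2(R_0^{1/4}m^{1/2}k)$, and the argument of $T_2$ has norm $\prec R^{-0.04}$.

This proves the last three assertions of (S13).

**Step 6: the vector $g$.** Put $g=J(e^{\mathrm i\xi_0u}\varsigma)$. By (a), $\|g\|\le C$. On the support of $g$ we have $r\asymp\sqrt n$, $k=0$ and $\psi+\Delta=w+o(1)$. Equation (S5) and the Riemann–Lebesgue lemma give
$$\langle g,\Psi\rangle=\tfrac12e^{-\mathrm i\vartheta/2}\int\varsigma(u)e^{\mathrm i(\xi-\xi_0)u}du+o(1).$$
The modulus is at least $\frac14$ if the support of $\varsigma$ is small enough. Also, $\mathbb E'|\langle g,\mathbf H\Psi\rangle|^2\le\|g\|^2\|\Psi\|^2=o(\lambda^2)$. Another application of Markov's inequality completes the proof. ∎

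## From roots to eigenvalues

**Lemma S4.** *Let $\mathbf A$ be any real symmetric matrix, $g$ a vector and $T$ a Hilbert–Schmidt operator into $\mathbb C^n$. Let $0<a\le E$. Suppose that $z_1,\dots,z_l\in[E,2E]$ are $2a$-separated and at distance more than $a$ from the spectrum of $\mathbf A$. Then*
$$\sum_{j=1}^l\|T^*(\mathbf A-z_j)^{-1}g\|^{1/2}\le\frac Ca\big(E\,\|T\|_{\rm HS}\,\|g\|\big)^{1/2}.$$

*Proof.* Fix a vector $X$. The function $F(z)=\langle X,(\mathbf A-z)^{-1}g\rangle$ is the Stieltjes transform of a measure of total variation at most $\|X\|\|g\|$. The discs of radius $a$ about the $z_j$ are disjoint, and $|F|^{1/2}$ is subharmonic on each. The mean value inequality, followed by (13) on each horizontal line, gives
$$\sum_j|F(z_j)|^{1/2}\le\frac1{\pi a^2}\int_{-a}^a\int_0^{3E}|F(x+\mathrm iy)|^{1/2}dx\,dy\le\frac Ca\big(E\|X\|\|g\|\big)^{1/2}.$$

Now average over a complex Gaussian vector $X$ with covariance $TT^*$. For every vector $y$, the mean of $|\langle X,y\rangle|^{1/2}$ is an absolute constant times $\|T^*y\|^{1/2}$. The mean of $\|X\|^{1/2}$ is at most $\|T\|_{\rm HS}^{1/2}$. ∎

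*Proof of Theorem 2.* Fix $\delta\in(0,1)$ and put $a=\delta E/N$. Call a root *isolated* if no other root lies within $2a$ of it.

Consider an isolated root $\lambda$ that satisfies (S13) and is at distance more than $a$ from the spectrum. Apply $(\mathbf A-\lambda)^{-1}$ to (S13) and pair with $g$. This gives
$$\tfrac15\le\epsilon_nE\,\|T^*(\mathbf A-\lambda)^{-1}g\|+C\epsilon_n/\delta.$$
For large $n$, the norm on the right is therefore at least $1/(10\epsilon_nE)$. By Lemma S4, the number of such roots is at most
$$C\delta^{-1}N\big(\epsilon_n\|T\|_{\rm HS}\big)^{1/2}=o_{\mathbb P}(N).$$

Thus all but $N_\delta+o_{\mathbb P}(N)$ roots in $[E,2E]$ are isolated and have an eigenvalue within distance $a$. Distinct isolated roots give distinct eigenvalues, and all but at most two of these lie in $[E,2E]$.

Theorem 1, applied at $E$ and at $2E$, shows that the window contains $\int_E^{2E}\rho+o_{\mathbb P}(N)$ eigenvalues. By Lemma S2, this is also the number of roots. Hence at most $N_\delta+o_{\mathbb P}(N)$ eigenvalues remain unmatched. Let $\delta\to0$ sufficiently slowly and use part 3 of Lemma S2. ∎

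*Proof of Theorem 3.* First replace the eigenvalues by the roots. Part 2 of Lemma S2, the continuity in Proposition 4 and a subsequence argument show that the integrand then tends to zero, uniformly in $\lambda\in[E,2E]$.

Now use the matching of Theorem 2, and fix $T_0$. With high probability, the energies within $T_0E/N$ of a discarded point or of an endpoint of the window form a set of measure $o(E)$. Take $T_0$ large in terms of the support of $f$. At every other energy, the eigenvalues and roots that contribute to the two sums are matched, with rescaled displacement $o(1)$. The number of contributing roots is tight and $f$ is uniformly continuous. Since the exponentials are bounded by one, the theorem follows. ∎

For $-\mathbf A$, replace $\mathbf H$ by $-\mathbf H$ and $h$ by $-h$ throughout. This replaces $\vartheta$ by $\vartheta+\pi$, and hence $\Theta$ by $\Theta+\pi/2$. No estimate changes.

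## The limiting processes

*Proof of Proposition 4.* The phase in (10) is jointly continuous in $(t,\kappa,\theta)$ and strictly increasing in $t$. This gives continuity in law. It also gives
$$\big|\#(\Xi_{\kappa,\theta}\cap[0,T])-\#(\Pi\cap[0,\kappa T])-(1-\kappa)T\big|\le2,$$
which proves part 1. Part 2 and the identification in part 3 follow directly from (10).

It remains to prove repulsion. Put $y=-\pi\tan\theta$, and let $S_{\rm out}$ be the part of $S_\Pi$ due to poles outside $[0,\delta]$. It is increasing on $[0,\delta]$ and independent of the poles inside.

Suppose that $[0,\delta]$ contains a pole. A solution of $S_\Pi=y$ in this interval to the left of all its poles forces the event $B_-$ below. A solution to the right of all of them forces $B_+$:
$$B_-=\{S_{\rm out}(0)\le y-1/\delta\},\qquad B_+=\{S_{\rm out}(\delta)\ge y+1/\delta\}.$$
Solutions and poles interlace. Two solutions therefore require one pole and $B_-\cap B_+$, or two poles and $B_-\cup B_+$, or at least three poles.

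Split $S_{\rm out}$ according to whether the pole lies in $[-1,0)$, in $(\delta,1]$, or farther away. The last part has a bounded second moment. The first two parts are independent, are respectively nonpositive and nonnegative, and have bounded moments of order $2/3$. Markov's inequality gives
$$\mathbb P(B_\pm)=O(\delta^{2/3}),\qquad\mathbb P(B_-\cap B_+)=O(\delta^{4/3}).$$
The probability of two solutions in $[0,\delta]$ is thus $O(\delta^{7/3})=o(\delta^2)$. ∎
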